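# Penalized Ensemble Kalman Filters Can Blow Up on Linear Contractions with Identity Forecast Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized ensemble Kalman filter (PEnKF) of Hou, Lawrence and Hero computes its gain from a graphical lasso estimate of the forecast covariance. We ask whether the penalty itself can destabilize the filter. In every large even dimension $p$, we construct a linear Gaussian system with contracting dynamics, diagonal noise covariance, one scalar observation, and true forecast covariance equal to the identity at all times. On this system, the spread and the error of the PEnKF grow exponentially, almost surely and from every initial ensemble. This holds with $n+1$ members and penalty $\lambda=c_\lambda\sqrt{\log(p)/n}$, for every sufficiently large $c_\lambda$ and all $c_\lambda^2\log p\le n\le p^2\log p$. The upper limit has the correct order. With high probability the growth starts at once if the initial ensemble is diffuse enough; otherwise we do not bound the waiting time. The unpenalized filter has bounded expected spread on the same system. Conversely, the PEnKF has bounded expected spread on every linear Gaussian system whose unobservable modes have modulus below $p^{-1/2}$, and this bound is optimal up to a constant.

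## 1 Introduction

The ensemble Kalman filter (EnKF) [2] moves a sample of states through a model and corrects it with a gain built from the sample covariance. When the state is large, that covariance must be regularized. Hou, Lawrence and Hero [1] use the graphical lasso [3]. Building on [4], they bound the error of the gain when the true forecast covariance has a sparse, well-conditioned and incoherent inverse. They also suggest that the penalty acts as variance inflation, and that positive definiteness of the estimate protects against filter divergence.

Their bound treats the ensemble as a sample from the true forecast distribution. In a running filter, however, the ensemble is the product of all the earlier gains. Can this feedback make the penalty a cause of divergence? There is good reason to expect not. The penalty moves each covariance entry by at most $\lambda$, so it appears negligible once the spread is large. Without it, the expected spread on a stable linear system is bounded. We show that the penalty can nevertheless drive the ensemble to infinity, even when the covariance to be estimated is the identity.

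### Related Work

Escape of an ensemble to infinity under a dissipative model is called catastrophic filter divergence. It was observed numerically in [5] and explained for a nonlinear model in [6]. Kelly, Majda and Tong [7] proved that it occurs for a specially designed nonlinear map. Sufficient conditions that exclude it are given in [8], and adaptive inflation is introduced as a remedy in [9]. We know of no earlier proof that the spread of an EnKF can blow up under a stable linear model.

For linear models, [10] gives time-uniform estimates for the unregularized filter with more members than state variables. Long-time guarantees for localized filters, under structural assumptions, appear in [11, 12]. Our results show that the assumptions of [1] cannot yield a time-uniform guarantee for the PEnKF.

Several static ingredients have precedents. The graphical lasso can select the wrong graph when a few variables drive many others [13]. Its closed form on trees is given in [14], and we use the same formula to attach leaves to a graph. Overconfidence caused by sparsifying an information matrix is known in robotics [15]. In our example the true covariance has no difficult structure at all. The filter creates that structure and then sustains it.

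### Main Results

We first identify the mechanism. When the spread is large along one hidden direction, the graphical lasso can explain all variables by a single hub. It then badly underestimates the variance of an observed quantity, and the gain overshoots. Theorem 1 turns this into almost sure blow-up on a system that meets every structural assumption of [1], for penalties above the sampling noise and above order $1/p$. Theorem 2 shows that four members suffice for blow-up if the system may depend on the penalty and the process noise may be correlated. Theorem 3 gives conditions for bounded expected spread, together with a simple safeguard.

#### Outline

Section 2 describes the filter. Section 3 states the results, Section 4 constructs the systems, and Section 5 discusses limitations. The proofs are in the appendix.

## 2 Background

We consider a state $\mathbf x_t\in\mathbb R^p$ and observations $\mathbf y_t$ with
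$$\mathbf x_t=A\mathbf x_{t-1}+\boldsymbol\omega_t,\qquad \mathbf y_t=H\mathbf x_t+\boldsymbol\varepsilon_t .$$
The noises are independent centered Gaussians with positive definite covariances $Q$ and $R$. The forecast covariance of the exact Kalman filter is $P^f_t$. We write $\rho$ for the spectral radius of $A$ on the unobservable subspace $\bigcap_{k\ge0}\ker HA^k$, with $\rho=0$ if that subspace is trivial. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

### 2.1 Ensemble Kalman Filter

We study Algorithm 1 of [1] without modification, writing $n+1$ for the number of members. Each member is forecast with its own process noise and corrected with its own perturbed observation. The state estimate $\tilde{\mathbf x}_t$ is the mean of the corrected members.

Multiply the ensemble matrix by a fixed $(n+1)\times n$ matrix whose columns are orthonormal and orthogonal to the constant vector. This gives the forecast and analysis anomalies $X_t,X_t^a\in\mathbb R^{p\times n}$, which satisfy
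$$X_t=AX^a_{t-1}+\Omega_t,\qquad X^a_t=X_t-K_t(HX_t-\eta_t).\tag{1}$$
The columns of $\Omega_t$ and $\eta_t$ are independent, with laws $N(0,Q)$ and $N(0,R)$. The sample covariances are $S_t=X_tX_t^T/n$ and $S^a_t=X^a_t(X^a_t)^T/n$. The gain $K_t$ is a function of $S_t$, so $X_t^a$ is a Markov chain.

For rows of these matrices we use the normalized inner product $\langle f,g\rangle=\frac1n\sum_i f_ig_i$ and its norm $|f|$. Thus $S_{jk}$ is the inner product of rows $j$ and $k$.

### 2.2 The $\ell_1$ Penalty

The PEnKF uses $K=WH^T(HWH^T+R)^{-1}$, where $W=\Theta^{-1}$ and $\Theta$ is the unique minimizer of
$$-\log\det\Theta+\operatorname{tr}(\Theta S)+\lambda\sum_{j,k}|\Theta_{jk}|.$$
A positive definite matrix $W$ is this solution if and only if
$$|W_{jk}-S_{jk}|\le\lambda\ \text{ for all } j,k,\qquad W_{jk}-S_{jk}=\lambda\operatorname{sign}\Theta_{jk}\ \text{ when }\Theta_{jk}\ne0.\tag{2}$$
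Consequently
$$W_{jj}=S_{jj}+\lambda,\qquad \|W-S\|\le\lambda p,\qquad S\preceq pW.\tag{3}$$
The last inequality holds because (2) gives $\operatorname{tr}(\Theta S)=p-\lambda\sum|\Theta_{jk}|\le p$.

## 3 Divergence of the $\ell_1$ Penalized Filter

### 3.1 Implications on the Kalman Gain Matrix

Take a scalar observation, $H=h^T$ and $R=r$. Put $\xi=h^TX$, $d=\xi-\eta$ and $w=h^TWh$. The observed quantity has sample variance $|\xi|^2$, but the filter assigns it variance $w$. For a unit vector $v$, the row $u=v^TX$ is updated to
$$u^a=u-\frac{\langle u,\xi\rangle+v^T(W-S)h}{w+r}\,d.\tag{4}$$
By (3), the penalty changes the numerator by a bounded amount. Its effect on the denominator, however, multiplies a term proportional to $u$, and so does not fade as the spread grows. The following proposition shows that a large spread can itself make $w$ much too small.

**Proposition 1.** *Fix $p,n,\lambda,h,r$, and number the coordinates from $0$. Suppose the rows of $X$ are $x_0$ and $x_j=\kappa_jx_0+y_j$, with $0\le\kappa_j\le1/10$. Let $|x_0|\to\infty$ while $\xi$ and the $y_j$ stay in a bounded set, and put $\hat x=x_0/|x_0|$. Let $\mathcal L$ be a set of nonzero indices such that*
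$$\big|\langle y_j,y_k\rangle-\langle y_j,\hat x\rangle\langle y_k,\hat x\rangle\big|\le\lambda/2\qquad(j\in\mathcal L,\ k\notin\{0,j\}).\tag{5}$$
*Then the following hold for large $|x_0|$, uniformly on the bounded set.*

*(i) If $j\in\mathcal L$ and $h_j=0$, then $|K_j|\le|\langle x_j,\hat x\rangle|/(2\sqrt r)$.*

*(ii) If $\mathcal L$ contains every nonzero index, then*
$$w\le\langle\xi,\hat x\rangle^2+\sum_{j\ne0}h_j^2\,(|y_j|^2+2\lambda)+o(1).$$

The sum in (ii) omits $h_0$. So if $h$ has most of its Euclidean weight on the hub, $w$ can be close to zero while $|\xi|^2$ is close to one.

### 3.2 Implications on the Analysis Ensemble

We say that the filter *blows up at rate* $g>0$ if, from every initial ensemble, almost surely
$$\liminf_{t\to\infty}\frac1t\log\sqrt{\operatorname{tr}S^a_t}\ge g\quad\text{and}\quad\liminf_{t\to\infty}\frac1t\log\|\tilde{\mathbf x}_t-\mathbf x_t\|\ge g.$$

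**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. For every even $p\ge4$ and every $0<a\le1/2$, there is a system with one scalar observation such that*
$$\|A\|\le a,\qquad Q\text{ is diagonal},\qquad \tfrac78I\preceq Q\preceq I,\qquad P^f_t=I\ \text{ for all }t\ge1,$$
*on which the PEnKF blows up at rate $1$ whenever*
$$\frac{C}{a^2p}\le\lambda\le1\qquad\text{and}\qquad n\min(\lambda,a)^2\ge C\log p.\tag{6}$$
*Moreover, if (6) holds and the initial members are independent $N(0,\sigma^2I)$, then the probability that $\operatorname{tr}S^a_t\ge e^t$ for all $t\ge1$ tends to one as $\sigma\to\infty$.*

The system does not depend on $n$ or $\lambda$. The identity satisfies the incoherence, conditioning, row-norm and minimum-entry assumptions (A1)–(A4) of [1]. One-step accuracy holds as well. Under (6), a forecast ensemble drawn from $N(0,I)$ gives, with high probability, a diagonal $W$ with $\|W-I\|\le2\lambda$.

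Theorem 1 needs $n\gtrsim\log p$. The next result treats a fixed ensemble size. With $\psi$ the digamma function, let
$$\ell_n=\tfrac12\big[\psi(\tfrac{n-1}2)-\psi(\tfrac12)\big].$$

**Theorem 2.** *Let $n\ge3$, $\lambda>0$, $e^{-\ell_n}<a<1$ and $0<g<\ell_n+\log a$. For every sufficiently large $p$, there is a system with one scalar observation, $\|A\|=a$, and $P^f_t$ equal to a fixed multiple of $I$, on which the PEnKF blows up at rate $g$. Here $Q$ is not diagonal, and the noise levels depend on $\lambda$.*

With four members any $a>1/2$ is allowed, and with 25 members any $a\ge0.12$. For large $n$, $e^{-\ell_n}\approx0.53/\sqrt n$.

### 3.3 Conditions for Bounded Spread

**Theorem 3.** *Consider any system of Section 2, any $n\ge1$ and $\lambda>0$, and a fixed initial ensemble.*

*(i) The PEnKF satisfies $\sup_t\mathbb E\operatorname{tr}S_t^a<\infty$ if*
$$\rho^2\min\big\{p,\ 1+\lambda p\|H^TR^{-1}H\|\big\}<1.$$

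*(ii) If $\rho<1$, the same conclusion holds for the unpenalized EnKF. It also holds for the PEnKF if, for some fixed $M$, the matrix $W$ is replaced by $W+\lambda pI$ whenever $\max_jS_{jj}>M$.*

The safeguard in (ii) is a form of the adaptive inflation of [9]. It changes nothing while the ensemble variances stay below $M$.

Part (i) shows that the condition $a^2p\lambda\ge C$ in (6) has the right order at both ends.

- **Strength of contraction.** If $\|A\|<p^{-1/2}$, the expected spread is bounded for all $n$ and $\lambda$. For large even $p$, Theorem 1 with $\lambda=1$ and $n\ge p\log p$ gives blow-up with $\|A\|\le\sqrt{C/p}$.
- **Ensemble size.** Take $a=1/2$ and $\lambda=c_\lambda\sqrt{\log(p)/n}$ with $c_\lambda\ge4C$. Then (6) holds for $c_\lambda^2\log p\le n\le p^2\log p$. For this system $\|H^TR^{-1}H\|$ is an absolute constant $C'$, so the expected spread is bounded once $n\ge(C'c_\lambda)^2p^2\log p$.

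## 4 The Systems

Both systems contain coordinates $x_0,\dots,x_m$. For a parameter $\theta>0$, define
$$\bar x=\frac1{\sqrt m}\sum_{j=1}^mx_j,\qquad \xi=h^T\mathbf x=x_0-\theta\bar x,\qquad u=v^T\mathbf x=\frac{\bar x+\theta x_0}{\sqrt{1+\theta^2}}.$$
We observe $\xi$ with noise variance $r$. The unit vector $v$ is orthogonal to $h$, and it is the direction in which the ensemble will escape. With $\kappa=1/(\theta\sqrt m)$, the functionals
$$y_j=x_j-\kappa x_0=(x_j-\bar x/\sqrt m)-\kappa\xi\qquad(1\le j\le m)\tag{7}$$
also vanish on $v$. We use the same letter for a linear functional and for the corresponding row of anomalies.

### 4.1 A System with Diagonal Noise

For Theorem 1, let $p=2m+2$ and add coordinates $z_0,\dots,z_m$. Let $L$ be a large absolute constant, and set
$$b=a/2,\qquad\delta=b/L,\qquad\theta=\delta/L,\qquad r=\delta^2.$$
Let $\Pi=I_m-\mathbf 1\mathbf 1^T/m$, $B=\sqrt2\,b\,\Pi$ and $z=(z_1,\dots,z_m)^T$. Define $\mathbf x^+=A\mathbf x$ by
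$$x_0^+=b\theta(u-z_0)+\delta\xi,\qquad x_j^+=\frac{b(u+z_0)}{\sqrt m}+(Bz)_j\quad(1\le j\le m),\qquad z_0^+=\dots=z_m^+=0.$$
Without the term $\delta\xi$, this matrix has orthogonal rows of length at most $\sqrt2\,b$. Hence $\|A\|\le\sqrt2\,b+2\delta\le a$.

Suppose $P^f=I$, so that the analysis covariance is $P^a=I-hh^T/(\|h\|^2+r)$. Under $P^a$, the variables $\xi,u,z_0,\dots,z_m$ are uncorrelated. All have variance one except $\xi$, which has variance $r'\le r$. Therefore
$$AP^aA^T=\operatorname{diag}\big(2b^2\theta^2+\delta^2r',\ 2b^2I_m,\ 0\big).$$
Set $Q=I-AP^aA^T$ and $\mathbf x_0\sim N(0,P^a)$. Then $Q$ is diagonal, $\frac78I\preceq Q\preceq I$, and $P^f_t=I$ for every $t\ge1$.

With $\beta=b\sqrt{1+\theta^2}$, we have
$$\xi^+=\delta\xi-2b\theta z_0,\qquad u^+=\beta u+\frac{b(1-\theta^2)z_0+\theta\delta\xi}{\sqrt{1+\theta^2}}.\tag{8}$$
The parameters come from the following rough calculation. Once $u$ is large, Proposition 1 makes $w+r$ of order $\delta^2$. By (4), the analysis then multiplies $\langle u,\xi\rangle$ by a factor of order $\delta^{-2}$. The forecast multiplies it by $\beta\delta\approx L\delta^2$, so a full cycle multiplies it by a factor of order $L$.

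### 4.2 A System with One Persistent Mode

For Theorem 2, let $p=m+1$ and $\theta=10/\sqrt m$, so that $\kappa=1/10$. With $q=\lambda/\log^2m$, set
$$A=a\,vv^T,\qquad Q=q(I-a^2vv^T),\qquad r=q/m,\qquad\mathbf x_0\sim N(0,qI).$$
Since $h\perp v$, we have $P^f_t=qI$ for all $t$. The observations are independent of the persistent mode $u$, and the Kalman filter never corrects that mode.

## 5 Discussion

An accurate, positive definite covariance estimate does not by itself make a stable filter. Sparsity assumptions describe the true covariance, whereas long-time behavior also depends on what the estimator does far from it. For the graphical lasso, an entrywise change of at most $\lambda$ can erase almost all the variance of an observed quantity. Theorem 3 shows that, for linear models, the spread can blow up only through unobservable modes.

These results do not conflict with the finite simulations in [1]. We do not bound the time at which a well-initialized filter starts to diverge, and it may be very long. Our constants are large, and Theorem 1 does not cover penalties below the sampling noise. We also do not treat penalties rescaled by the ensemble variances. Finally, Theorem 3 bounds the spread, not the error of the mean.

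## Appendix

**Standard facts.** Besides Gaussian and chi-squared tail bounds, we use the following.

- **(D1)** *Anderson's inequality.* If $G$ is a centered Gaussian vector and $f$ is fixed, then $|f+G|$ is stochastically larger than $|G|$.
- **(D2)** *Hájek–Rényi–Chow inequality.* For martingale differences $D_k$ and positive nondecreasing $b_k$, we have $\mathbb P(\exists k:|D_1+\dots+D_k|>b_k)\le\sum_k\mathbb ED_k^2/b_k^2$. If the variances are bounded, then $(D_1+\dots+D_k)/k\to0$ almost surely.
- **(D3)** *Pole placement.* There is a matrix $G$ such that $A-GH$ has spectral radius $\rho$.

**Lemma 1.** *Let $V_t$ be a real function of a Markov chain at time $t$, let $T\ge1$ be an integer, and let $g>0$. Suppose that:*

*(a) the negative part of $V_1-V_0$ has bounded second moment, uniformly in the initial state;*

*(b) for some $M$, $\mathbb E\min(V_T-V_0,M)\ge gT$ from every state with $V_0\ge M$;*

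*(c) for each $M'$, $\mathbb P(V_T\ge M')$ is bounded away from zero, uniformly in the initial state.*

*Then $\liminf V_t/t\ge g$ almost surely, from every state. Also, $\mathbb P(V_t\ge V_0/2+gt/2\text{ for all }t)\to1$ as $V_0\to\infty$.*

*Proof.* If $V_{(k-1)T}\ge M$, let $D_k$ be $\min(V_{kT}-V_{(k-1)T},M)$ minus its conditional mean. Otherwise let $D_k=0$. Let $R_k$ be the sum of the negative parts of the one-step increments in the $k$th block. By (a), both sequences have bounded second moments. By (D2) and Chebyshev's inequality, with probability $1-O(1/s)$,
$$|D_1+\dots+D_k|\le s+gTk/4\quad\text{and}\quad R_{k+1}\le s+gTk/4\qquad\text{for all }k\ge0.$$
Suppose $V_0\ge M+s$. On this event, (b) and induction give $V_{kT}\ge V_0-s+3gTk/4\ge M$ for all $k$. Hence $V_t\ge V_0-2s-gT+gt/2$ for all $t$. Taking $s=V_0/5$ proves the second claim.

Now fix $s$ so that the event has probability at least $1/2$. By (c), the sequence $V_{kT}$ reaches $M+s$ almost surely from any state. By the strong Markov property, it eventually stays at or above $M$. The first claim follows from (b), (D2), and the fact that $R_k/k\to0$ almost surely by the Borel–Cantelli lemma. ∎

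**Lemma 2.** *Almost surely, $\|\tilde{\mathbf x}_t-\mathbf x_t\|\ge t^{-3}\sqrt{\operatorname{tr}S^a_t}$ for all large $t$.*

*Proof.* Unrolling (1) gives $X^a_t=\Phi_tN_t$. Here $N_t$ stacks the blocks $Q^{-1/2}X_1$, $R^{-1/2}\eta_1$, $Q^{-1/2}\Omega_2$, …, $R^{-1/2}\eta_t$, and $\Phi_t$ is determined by the gains. Almost surely $\|N_t\|_F^2=O(t)$, so $\sqrt{\operatorname{tr}S_t^a}=O(\sqrt t\,\|\Phi_t\|)$.

The error of the mean obeys the same linear recursion. It is driven by the true noises and the ensemble averages of the simulated noises, all of which are independent of the anomalies. So, given the initial data and all anomalies, the error is $\Phi_t$ applied to a Gaussian vector with covariance $(1+\frac1{n+1})I$. Its component along the leading left singular vector of $\Phi_t$ has standard deviation at least $\|\Phi_t\|$. Hence $\mathbb P(\|\tilde{\mathbf x}_t-\mathbf x_t\|<t^{-2}\|\Phi_t\|)\le t^{-2}$, and the Borel–Cantelli lemma applies. ∎

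### Proof of Proposition 1

We construct $W$ and verify (2). On the coordinates outside $\mathcal L$, use the graphical lasso solution for the corresponding submatrix of $S$. Let $\Theta'$ be its inverse, padded with zeros. For $j\in\mathcal L$ and $k\notin\{0,j\}$, set
$$W_{jj}=S_{jj}+\lambda,\qquad W_{0j}=\operatorname{sign}(S_{0j})(|S_{0j}|-\lambda)_+,\qquad W_{jk}=W_{0j}W_{0k}/W_{00}.$$
Put $b_j=W_{0j}/W_{00}$ and $D_j=W_{jj}-W_{0j}^2/W_{00}>0$. Then $W$ is the covariance of a vector in which each coordinate $j\in\mathcal L$ equals $b_j$ times coordinate $0$, plus independent noise of variance $D_j$. So $W$ is positive definite, and with $\mathbf e_j$ the coordinate vectors,
$$W^{-1}=\Theta'+\sum_{j\in\mathcal L}D_j^{-1}(\mathbf e_j-b_j\mathbf e_0)(\mathbf e_j-b_j\mathbf e_0)^T.$$
The $(0,j)$ entry is $-b_j/D_j$, which has the sign required by (2). It remains only to check that $|W_{jk}-S_{jk}|\le\lambda$ for $j\in\mathcal L$ and $k\notin\{0,j\}$.

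For every $j\ne0$ we have $S_{0j}=\kappa_j|x_0|^2+O(|x_0|)$ and $|W_{0j}-S_{0j}|\le\lambda$. Also $W_{00}=|x_0|^2+\lambda$. So for all $j,k\ne0$,
$$\left|\frac{W_{0j}W_{0k}}{W_{00}}-\frac{S_{0j}S_{0k}}{S_{00}}\right|\le\lambda(\kappa_j+\kappa_k+\kappa_j\kappa_k)+o(1)\le\frac\lambda2.$$
The quantity $S_{jk}-S_{0j}S_{0k}/S_{00}$ is exactly the expression bounded in (5). This proves (2). Taking $k=j$ in the display also gives $D_j\le|y_j|^2+2\lambda$.

For (i), we have $(Wh)_j=b_j(Wh)_0$ and $|(Wh)_0|\le\sqrt{W_{00}w}$. Hence
$$|K_j|\le\frac{|W_{0j}|}{\sqrt{W_{00}}}\,\frac{\sqrt w}{w+r}\le\frac{|\langle x_j,\hat x\rangle|}{2\sqrt r}.$$
For (ii), use $w=(Wh)_0^2/W_{00}+\sum_{j\ne0}h_j^2D_j$ and $(Wh)_0=\langle x_0,\xi\rangle+O(1)$. ∎

### Proof of Theorem 1

We use the system of Section 4.1. We choose $L$ large, and then $C$ large in terms of $L$. In this proof, $O(\cdot)$ hides absolute constants that depend on neither. Put $\mu=\min(\lambda,\delta)/L^2$. Then (6) gives
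$$p\ge C,\qquad\kappa^2\le\lambda/L^2,\qquad\mu\ge1/m,\qquad n\mu^2\ge\frac{C\log p}{4L^6}.\tag{9}$$

**Step 1: the recursions for the rows.** Let $\mathcal F_t$ be the history of the anomalies through the analysis at time $t$. Write $\omega^u_t=v^T\Omega_t$ and $\omega^\xi_t=h^T\Omega_t$. The forecast rows $z_{j,t}$ are fresh standard Gaussian noise, independent of $\mathcal F_{t-1}$ and of the other rows of $\Omega_t$. Let $k_{j,t}$ be the entry of the gain at coordinate $z_j$. By Cauchy–Schwarz and (3),
$$|k_{j,t}|\le\sqrt{|z_{j,t}|^2+1}\;\frac{\sqrt{w_t}}{w_t+r}\le\frac{\sqrt{|z_{j,t}|^2+1}}{2\delta}.\tag{10}$$
We have $\xi^a_t=\frac r{w_t+r}d_t+\eta_t$ and $z^a_{j,t}=z_{j,t}-k_{j,t}d_t$. So (8) gives $\xi_{t+1}=\xi^0_{t+1}+\omega^\xi_{t+1}$, where
$$\xi^0_{t+1}=\alpha_td_t+\nu_t,\qquad\alpha_t=\frac{\delta r}{w_t+r}+2b\theta k_{0,t},\qquad\nu_t=\delta\eta_t-2b\theta z_{0,t}.\tag{11}$$
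Write $k_t=(k_{1,t},\dots,k_{m,t})^T$, and let $\Omega'_t$ consist of the rows of $\Omega_t$ for $x_1,\dots,x_m$. For $t\ge2$, (7) gives
$$y_{j,t}=\phi_{j,t}-(Bk_{t-1})_j\,d_{t-1}-\kappa\xi_t,\qquad\phi_t=Bz_{t-1}+\Pi\Omega_t'.\tag{12}$$
The columns of $\phi_t$ are independent $N(0,\Pi)$. Each row of $B$ has $\ell_1$ norm at most $3b$.

**Step 2: a bound valid from every state.** Define
$$\Xi_t=|\xi^a_t|+|z^a_{0,t}|,\qquad V_t=\log(1+|u^a_t|)-2\log(1+\Xi_t).$$
By (3), $|\xi_t|^2\le pw_t$. Together with the first inequality in (10), this gives
$$\Xi_t=O\big(\sqrt p\,(1+|z_{0,t}|)(1+|\eta_t|/\delta)\big)\qquad(t\ge1),\tag{13}$$
whatever the past. By (8),
$$|u_t-\beta u^a_{t-1}|\le\Xi_{t-1}+|\omega^u_t|,\qquad|d_t|\le\Xi_{t-1}+|\omega^\xi_t|+|\eta_t|.\tag{14}$$
Let $d_t^\perp$ be the component of $d_t$ orthogonal to $u_t$. Since $u_t^a-u_t$ is a multiple of $d_t$,
$$|u^a_t|\ge\operatorname{dist}(u_t,\mathbb Rd_t)=|u_t|\,|d^\perp_t|/|d_t|.\tag{15}$$
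Using $1+|f+g|\ge(1+|f|)/(1+|g|)$, we obtain $V_t-V_{t-1}\ge-\Lambda_t$, where
$$\Lambda_t=\log\frac1\beta+\log(1+|\omega^u_t|)+\log(1+|\omega^\xi_t|+|\eta_t|)+\log^+\frac1{|d_t^\perp|}+2\log(1+\Xi_t).$$
Given $\mathcal F_{t-1}$ and $\Omega_t$, (D1) shows that $|d_t^\perp|^2$ is stochastically larger than $\delta^2\chi^2_{n-1}/n$. Since $\beta\ge\delta\ge1/p$, it follows that
$$\mathbb E[\Lambda_t^2\mid\mathcal F_{t-1}]=O(\log^2p).\tag{16}$$
This proves condition (a) of Lemma 1.

Take $T=\lceil\log^2p+\log n\rceil$. To prove (c), fix any $M''$ and impose three requirements in turn:

1. $\Xi_{T-1}=O(\sqrt p)$.
2. $|z_{0,T}|\le2$, $|\omega^\xi_T|\le2$ and $|u_T|\ge M''$.
3. $|\eta_T|\le2\delta$ and $|d^\perp_T|\ge\delta/2$.

Each has conditional probability bounded away from zero, uniformly in the past. For the first this is (13). For the other two it follows from (D1), because $\omega^u_T$ is a nondegenerate Gaussian given $\omega_T^\xi$ and $z_{0,T}$. On their intersection, (13)–(15) show that $V_T-\log M''$ is bounded below by a constant independent of $M''$. This proves (c).

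**Step 3: a good event.** It remains to prove (b). Let $e_t=u^a_{t-1}/|u^a_{t-1}|$, which is $\mathcal F_{t-1}$-measurable. For $t\ge2$, let
$$\mathcal S_t=\operatorname{span}(e_{t-1},\ d_{t-1},\ \eta_{t-1},\ z_{0,t-1},\ \omega^\xi_t).$$
These five rows are jointly independent of $(z_{t-1},\Pi\Omega'_t)$, and hence of $\phi_t$. By (11), $\xi_t\in\mathcal S_t$.

Let $\mathcal G$ be the event that the following hold for all indices and all times up to $T$ at which they are defined.

- **(G1)** The norms of $z_{j,t}$, $\phi_{j,t}$, $\omega^u_t$, $\omega^\xi_t$ and $\eta_t/\delta$ lie in $[1/2,2]$.
- **(G2)** $|\langle z_{j,t},f\rangle|\le\mu|f|$ when $f$ is $e_t$, any $y_{k,t}$, or any $z_{k,t}$ with $k\ne j$. Also $|\langle\omega^\xi_t,e_t\rangle|\le\mu$.
- **(G3)** $|\langle\phi_{j,t},\phi_{k,t}\rangle|\le2\mu$ for $j\ne k$, and the projection of $\phi_{j,t}$ on $\mathcal S_t$ has norm at most $\mu$.
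- **(G4)** $|u^a_t|\ge M_1$.

By the stated independence and standard tail bounds, (G1)–(G3) fail with probability $O(Tp^2e^{-cn\mu^2})$, for an absolute $c>0$. Since $\log n\le n\mu^2+2\log p$, (9) makes this at most $1/p$. For any $M_1$, Step 2 shows that (G4) fails with probability at most $1/p$ once $V_0$ is large enough. Thus $\mathbb P(\mathcal G)\ge1-2/p$.

In Steps 4 and 5 we work on $\mathcal G$, with $t\le T$. There $o(1)$ denotes a quantity tending to zero as $M_1\to\infty$, uniformly on $\mathcal G$, with all other parameters fixed. We take $M_1$ large enough to absorb these terms.

**Step 4: the filter underestimates the observed variance.** By (10), $|k_{j,t}|\le2/\delta$. Hence $|\alpha_t|=O(1/L)$, and also $|\nu_t|=O(\delta/L)$. We have $|d_2|=O(\sqrt p)$ by (13) and (14), and
$$d_{t+1}=\alpha_td_t+\nu_t+\omega^\xi_{t+1}-\eta_{t+1}.$$
So there is a deterministic time $T_0=O(\log p)$, with $T_0\ge2$, such that
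$$\tfrac14\le|d_t|\le3,\qquad|\xi_t|\le4\qquad(t\ge T_0).\tag{17}$$
For $t\ge2$, the row $u_t-\beta u^a_{t-1}$ is bounded by (13) and (14). Since $(1+\theta^2)x_0=\xi+\theta\sqrt{1+\theta^2}\,u$, we get $|x_{0,t}|\to\infty$ and $\hat x_t=e_t+o(1)$ for $t\ge T_0$.

We apply Proposition 1 twice, with loading $\kappa$ for $x_1,\dots,x_m$ and loading $0$ for the $z$ coordinates.

First let $t\ge T_0+1$. By (12) and (17), $|y_{j,t}|=O(b/\delta)=O(L)$. By (G2), the left side of (5) is therefore $O(L\mu)+o(1)\le\lambda/2$ for every pair that includes a $z$ coordinate. Part (i) gives $|k_{j,t}|\le\mu/\delta$ for $0\le j\le m$. It follows that
$$\alpha_t=\frac{\delta r}{w_t+r}+O(\delta/L),\qquad|\xi^0_{t+1}|\le3\delta+O(\delta/L).\tag{18}$$

Now let $t\ge T_0+2$. By (12) and the improved bound on $k_{t-1}$, the row $y_{j,t}-\phi_{j,t}$ lies in $\mathcal S_t$ and has norm at most $9L\mu+4\kappa=O(\sqrt\lambda/L)$. The row $u^a_{t-1}$ is within bounded distance of the span of $e_{t-1}$ and $d_{t-1}$, so $e_t$ is within $o(1)$ of $\mathcal S_t$. By (G3), for $j\ne k$,
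$$\langle y_{j,t},y_{k,t}\rangle=O(\lambda/L^2),\qquad\langle y_{j,t},\hat x_t\rangle=O(\sqrt\lambda/L)+o(1).$$
So (5) holds for all pairs, and part (ii) applies. Put $c_t=\langle\xi_t,e_t\rangle$. By (18) and (G2), $|c_t|\le4\delta$. Since $|y_{j,t}|\le3$,
$$w_t+r\le c_t^2+11\theta^2+\delta^2+o(1)\le20\delta^2\qquad(t\ge T_0+2).\tag{19}$$

**Step 5: growth.** Let $t\ge T_0+2$, and put
$$\gamma_t=\frac{c_t}{w_t+r},\qquad f_t=e_t-\gamma_td_t.$$
By (4), $u^a_t=\beta|u^a_{t-1}|\,(f_t+o(1))$. Since $|\langle e_t,d_t\rangle|\le6\delta$ and $|d_t|\ge1/4$, we have $|f_t|\ge\operatorname{dist}(e_t,\mathbb Rd_t)\ge1/2$. Therefore
$$e_{t+1}=f_t/|f_t|+o(1),\qquad|u^a_t|\ge\tfrac12L\delta\,|f_t|\,|u^a_{t-1}|.\tag{20}$$
By (11),
$$\langle\xi^0_{t+1},f_t\rangle=\alpha_tc_t+\langle\nu_t-\alpha_t\eta_t,e_t\rangle-\gamma_t\big(\alpha_t|d_t|^2+\langle\nu_t,d_t\rangle\big).$$
By (17)–(19), the last bracket is at least $\delta/400$. Also $|\gamma_t|\ge|c_t|/(20\delta^2)$ and $|\alpha_t|\le2\delta$. Hence
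$$|\langle\xi^0_{t+1},f_t\rangle|\ge\frac{|c_t|}{10^4\delta}-\frac{Z_t}{\sqrt n},\qquad Z_t=\sqrt n\,\big(|\langle\eta_t,e_t\rangle|+|\langle z_{0,t},e_t\rangle|\big).\tag{21}$$

Define $\bar c_t=\max(|\langle\xi^0_t,e_t\rangle|,\,n^{-1/2})$. The product $|f_t|\bar c_{t+1}$ is at least $1/(2\sqrt n)$. It is also at least the right side of (21) minus $o(1)$. Combining these two bounds gives
$$2(1+Z_t)\,|f_t|\,\bar c_{t+1}\ge\frac{|c_t|}{10^4\delta}.$$
With (20), this yields
$$|u^a_t|\,\bar c_{t+1}\ge\frac L{40000}\,e^{-\zeta_t}\,|u^a_{t-1}|\,\bar c_t,\qquad\zeta_t=\log(1+Z_t)+\log^+\frac{\bar c_t}{|c_t|}.\tag{22}$$

**Step 6: the drift.** We bound $\mathbb E\zeta_t$ without conditioning on $\mathcal G$. Since $e_t$ is $\mathcal F_{t-1}$-measurable, $\mathbb EZ_t=O(1)$. Given $\mathcal F_{t-1}$, the variable $c_t$ is Gaussian with mean $\langle\xi^0_t,e_t\rangle$ and variance in $[\frac1{2n},\frac2n]$. Its density on $[-\bar c_t/2,\bar c_t/2]$ is therefore $O(1/\bar c_t)$. So $\mathbb P(|c_t|\le s\bar c_t)=O(s)$ for all $s>0$, and $\mathbb E\zeta_t=O(1)$.

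Multiply (22) over $T_0+2\le t\le T$, using $\bar c_{T_0+2}\ge n^{-1/2}$ and $\bar c_{T+1}\le1$. Use Step 2 for the earlier times, and note that $\Lambda_T\ge2\log(1+\Xi_T)$. On $\mathcal G$ we obtain
$$V_T-V_0\ge(T-T_0-1)\log\frac L{40000}-\sum_{t=T_0+2}^T\zeta_t-\log(2\sqrt n)-\sum_{t=1}^{T_0+1}\Lambda_t-\Lambda_T.$$
Off $\mathcal G$, we have $V_T-V_0\ge-\sum_{t\le T}\Lambda_t$. By (16) and Cauchy–Schwarz, this costs $O(T\log p/\sqrt p)=O(T)$ in expectation.

Since $p$ is large, $T_0+1\le T/2$ and $\mathbb P(\mathcal G)\ge1/2$. Also $T_0\log p+\log n=O(T)$. So for large $M$ and every state with $V_0\ge M$,
$$\mathbb E\min(V_T-V_0,M)\ge T\Big(\frac14\log\frac L{40000}-O(1)\Big)\ge T,$$
by the choice of $L$. This is (b) with $g=1$. Since $\sqrt{\operatorname{tr}S^a_t}\ge|u^a_t|\ge e^{V_t}-1$, Lemmas 1 and 2 give blow-up at rate $1$.

Finally, let the initial members be independent $N(0,\sigma^2I)$. By (8), $(u_1,d_1)/\sigma$ converges in law to a pair of Gaussian rows that are almost surely not parallel. By (13) and (15), $V_1\to\infty$ in probability. The second claim of Lemma 1, applied from time $1$, finishes the proof. ∎

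### Proof of Theorem 2

We use the system of Section 4.2. Multiplying $Q$, $R$ and $\lambda$ by a common constant only rescales the filter. So we may take $q=1$, $\lambda=\log^2m$ and $r=1/m$.

Now $u_t=au^a_{t-1}+\omega^u_t$. The rows $\xi_t$ and $y_{j,t}$ are fresh Gaussian noise. They are independent of $u_t$, because $v$ is an eigenvector of $Q$.

Take $V_t=\log(1+|u^a_t|)$ and $T=1$. Let $\vartheta$ be the angle between $u_1$ and $d_1$. As in (15), $|u_1^a|\ge|u_1|\sin\vartheta$, and so
$$V_1-V_0\ge\log a-\log(1+|\omega^u_1|)+\log\sin\vartheta.\tag{23}$$
The row $d_1$ is isotropic and independent of $u_1$. So the right side of (23) has a finite second moment, and its law depends on neither $m$ nor the initial state. This gives (a). Condition (c) follows from the same independence and (D1).

For fixed $n$, the event $\max_j|y_{j,1}|^2\le\lambda/2$ has probability tending to one as $m\to\infty$. On this event (5) holds for all pairs, by Cauchy–Schwarz. Put $e=u^a_0/|u^a_0|$ and $c=\langle\xi_1,e\rangle$, and let $d'$ be the component of $d_1$ orthogonal to $e$. Proposition 1(ii) and (4) give
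$$\frac{|u^a_1|}{|u^a_0|}\ge\frac{a\,|c|\,|d'|}{c^2+3\theta^2\lambda+r}-o(1),$$
where $o(1)\to0$ in probability as $|u^a_0|\to\infty$, with $m$ fixed.

The law of the fraction on the right does not depend on $e$. As $m\to\infty$, we have $\theta^2\lambda+r\to0$, so the fraction converges in law to $a(\chi^2_{n-1}/\chi^2_1)^{1/2}$, with independent chi-squared variables. The logarithm of this limit has mean $\log a+\ell_n>g$.

Choose a truncation level at which that mean still exceeds $g$. The lower bound (23) is uniformly integrable, so Fatou's lemma applies. It gives (b) for all large $m$, with $M$ large depending on $m$. Lemmas 1 and 2 complete the proof. ∎

### Proof of Theorem 3

Put $F=I-KH$ and $J=\|H^TR^{-1}H\|$. Then $\mathbb E[S^a\mid X]=FSF^T+KRK^T$. We compare this with
$$W^a=FWF^T+KRK^T=W-WH^T(HWH^T+R)^{-1}HW.$$
By (3),
$$\mathbb E[S^a\mid X]\preceq pW^a\qquad\text{and}\qquad\mathbb E[S^a\mid X]\preceq W^a+\lambda p\,FF^T.$$
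Since $HH^T\preceq JR$ and $KRK^T\preceq W^a$, for every $s>0$ we have
$$FF^T\preceq(1+1/s)I+(1+s)JW^a.$$
Under the hypothesis of (i), there are therefore constants $\Gamma$ and $C_1$ with $\Gamma\rho^2<1$ and
$$\mathbb E[S^a\mid X]\preceq\Gamma W^a+C_1I.\tag{24}$$

Take $G$ from (D3). Completing the square gives
$$AW^aA^T\preceq(A-GH)W(A-GH)^T+GRG^T.$$
Since $\|W-S\|$ is bounded, we obtain
$$\mathbb ES_{t+1}\preceq\Gamma\,(A-GH)\,\mathbb ES_t\,(A-GH)^T+C_2I.$$
The matrix $\sqrt\Gamma\,(A-GH)$ has spectral radius below one, so $\mathbb ES_t$ is bounded. By (24) and $W^a\preceq W$, so is $\mathbb ES^a_t$.

For (ii), $\|W-S\|$ is again bounded, so it suffices to establish (24) with $\Gamma=1$. This is immediate whenever the covariance used in the gain dominates $S$. That covers the unpenalized filter and, by (3), every step at which the safeguard is active. At the other steps,
$$\mathbb E[S^a\mid X]\preceq pW\preceq p^2(M+\lambda)I,$$
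which can be absorbed into $C_1I$. ∎
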